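# The Adaptation Boundary for $L^p$ Confidence Sets under Interactive Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under non-interactive local differential privacy (LDP), an $L^2$ confidence set for a density that is honest over a Besov class of regularity $r$ can adapt only up to regularity $s=4r/3$. We determine how far interaction can move this boundary. We work in $L^p$ over $B^r_{p,\infty}$ classes, for all $2\le p<\infty$ and $r>1/p$, with a bounded privacy level and with diameters measured up to logarithmic factors. For even $p$, adaptation to $s$ is possible if and only if
$$(s-r)\max\{p,\;2p-2-2s\}\le s.$$
For other $p$, a third explicit term enters the maximum. Two rounds attain the boundary, and no protocol passes it, even if individuals are queried repeatedly. Interaction thus restores the classical range $s\le 2r$ in $L^2$, but falls short of the $L^p$ analogue $s\le pr/(p-1)$ whenever $r<(p-1)(p-2)/(2p)$. The reason is that a random smooth density can conceal rough perturbations that would be detected around any prescribed density. We also find the optimal diameter beyond the boundary.

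## 1 Introduction

In the local model of differential privacy, the statistician sees only randomised messages from the data holders. Letting later messages depend on earlier ones does not improve the minimax rate of density estimation (Duchi et al., 2018; Butucea et al., 2020), but it does improve goodness-of-fit testing (Berrett and Butucea, 2020; Butucea et al., 2023). Adaptive confidence sets involve both tasks, and we ask how much they can gain from interaction.

A confidence set is *honest* if its coverage holds uniformly over a class of regularity $r$. It *adapts* to $s>r$ if its diameter shrinks at the estimation rate for regularity $s$ whenever the truth is that smooth. Without privacy, the two requirements are compatible in $L^2$ exactly for $s\le 2r$ (Cai and Low, 2006; Robins and van der Vaart, 2006; Bull and Nickl, 2013). For $L^p$ with $p\ge2$, Carpentier (2013) obtained the boundary $s=pr/(p-1)$ in Gaussian regression, subject to a minimal regularity.

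Khan and Randrianarisoa (2026) proved that non-interactive LDP lowers the $L^2$ boundary to $4r/3$, and asked whether sequential interaction raises it. All three boundaries come from one rule: equate the estimation rate of the smooth class with the rate for testing a *single* smooth function against the rough class. Applied to the interactive testing rate of Butucea et al. (2023), this rule predicts $2r$ in $L^2$. We confirm the prediction for $r>1/2$, and show that the rule can give the wrong answer in $L^p$ for every $p>3$.

**Composite hypotheses under privacy.** Moment matching, and the special role of even $p$, are classical in norm estimation (Lepski et al., 1999). In the Gaussian sequence model with $p$ even, enlarging the null to an $\ell^p$ ball costs nothing until its radius reaches the goodness-of-fit rate (Kania et al., 2025). We find that much smaller balls are costly under interactive privacy. Issartel (2026) compares privatised mixtures with logarithmically many matching moments, also under sequential interaction. Our priors match only boundedly many moments, and we need a bound that exploits the randomness of the null. Lee and Wadhwa (2026) treat the related task of distinguishing two Gaussian variances by adaptive linear measurements. Other borrowed ideas are credited where they are used.

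For $2\le p<\infty$, $r>1/p$ and bounded privacy, we prove three results.

1. *Interactive adaptation boundary.* We find the largest regularity to which an honest $L^p$ confidence set can adapt, up to logarithms. In general it is not proportional to $r$.
2. *Smoothness testing is harder than goodness of fit.* For $0<s-r<1/2-1/p$, the two separation rates differ by a power of the effective sample size. The lower bound covers fully interactive protocols.
3. *Optimal diameter.* A single two-round procedure has the smallest possible diameter, up to logarithms, on both sides of the boundary.

## 2 Model and assumptions

**Locally private observations.** The data $X_1,\dots,X_n$ are i.i.d. with density $f$ on $[0,1]$. A protocol has an arbitrary finite number of steps. At step $t$, an individual $i_t$, selected using $Z_{<t}$, publishes a message $Z_t$ in a standard Borel space. The message has conditional density $Q_t(\cdot\mid X_{i_t},Z_{<t})$ relative to a measure that may depend on $Z_{<t}$. The protocol is $\alpha$-LDP if, for all $i,t$ and all messages, the function
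$$\Lambda_{i,t}(x)=\prod_{u\le t:\ i_u=i}Q_u(z_u\mid x,z_{<u})$$
satisfies $\Lambda_{i,t}(x)\le e^\alpha\Lambda_{i,t}(x')$ for all $x,x'$. This is the *fully interactive* model (Joseph et al., 2019). It includes shared randomness and *sequentially interactive* protocols, in which nobody speaks twice. We write $P_f$ for the law of the messages and $N=n\alpha^2$.

**Besov classes.** Take the wavelet basis of Appendix A, of regularity greater than $S$. Let $\beta_j(f)$ be the coefficient vector at level $j$, and $K_{j_0}$ the projection onto the scaling functions. The class $\Sigma(t)$ consists of the densities $f\le U$ with
$$\|K_{j_0}f\|_p\le R,\qquad 2^{j(t+1/2-1/p)}\|\beta_j(f)\|_p\le R\quad(j\ge j_0).$$

**Benchmark rates.** Write $p=q+2w$, with $q$ an even integer and $0\le w<1$. For $d\ge0$, put
$$\eta(d)=\min\Big\{\frac1p,\ \ \frac{1+2d}{2p-2},\ \ \frac{1+2d+2dq(1-w)/w}{2q+2}\Big\},\tag{2.1}$$
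omitting the last term when $w=0$. Define
$$\delta_n(s)=N^{-s/(2s+2)},\qquad \rho_n(r,s)=N^{-r/(2r+2-2\eta(s-r))},\qquad \ell_n=\log^5N.$$
The first is the private estimation rate (Butucea et al., 2020). The second will govern smoothness testing, and it depends on both regularities.

**Honest and adaptive confidence sets.** A set $C_n$ is honest over $\mathcal F$ if $P_f(f\in C_n)\ge1-\gamma$ for all $f\in\mathcal F$. Its $L^p$ diameter is $|C_n|_p$. It adapts to $s$ if, for some constant $c$,
$$\sup_{f\in\Sigma(s)}P_f\big(|C_n|_p>\delta_n(s)\log^cN\big)\to0.$$
Events concerning $C_n$ are taken to be measurable.

**Standing assumptions.** We fix $2\le p<\infty$, $1/p<r<S$, $R\ge1$, $U>1$ and $0<\gamma<1/2$, and consider $s\in[r,S)$. The privacy level may vary with $n$, subject to $\alpha\le\bar\alpha$ and $N\to\infty$. Constants, including those in $\lesssim$, may depend on the fixed parameters, on $s$ and on the basis. They never depend on $n$, $\alpha$ or the protocol.

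## 3 The adaptation boundary

The inequality $\rho_n(r,s)\le\delta_n(s)$ is equivalent to
$$s-r\le s\,\eta(s-r).\tag{3.1}$$
By Lemma A.1, the solutions $s\ge r$ form an interval $[r,s_p^*(r)]$.

**Theorem 3.1.** *Under the standing assumptions:*

1. *There is a sequentially interactive $\alpha$-LDP protocol with two rounds, and a confidence set based on it, that is honest over $\Sigma(r)$ for every $n$ and adapts to every $s\le s_p^*(r)$.*
2. *If $s>s_p^*(r)$, no confidence set based on a fully interactive $\alpha$-LDP protocol is honest over $\Sigma(r)$ and adapts to $s$.*

*Moreover, $s_p^*(r)\le pr/(p-1)$, with equality if and only if $r\ge(p-1)(p-2)/(2p)$.*

Written out, (3.1) is
$$(s-r)\max\Big\{p,\ \ 2p-2-2s,\ \ 2q+2-2s-\frac{2sq(1-w)}{w}\Big\}\le s,$$
again without the last term for even $p$. In particular $s_2^*(r)=2r$, whereas
$$s_4^*(r)=\begin{cases}\frac14\big(5+2r-\sqrt{4r^2-28r+25}\big),&1/4<r<3/4,\\[2pt] 4r/3,&r\ge3/4.\end{cases}$$
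For example, $s_4^*(1/2)=(3-\sqrt3)/2<2/3$.

## 4 Smoothness testing

Fix $s>r$. Let $H_1(\rho)$ consist of the densities in $\Sigma(r)$ at $L^p$ distance at least $\rho$ from $\Sigma(s)$.

**Proposition 4.1.** *Under the standing assumptions, let $v_n=\rho_n(r,s)/\log^2N$. For all fully interactive $\alpha$-LDP protocols and all tests $\Psi_n$,*
$$\liminf_{n\to\infty}\Big[\sup_{f\in\Sigma(s)}P_f(\Psi_n=1)+\sup_{f\in H_1(v_n)}P_f(\Psi_n=0)\Big]\ge1.$$

By contrast, any prescribed $f_0\in\Sigma(r)$ can be tested against $\Sigma(r)$ at separation of order $\ell_nN^{-r/(2r+2-2/p)}$ (Remark B.2). This is polynomially smaller than $v_n$ when $s-r<1/2-1/p$. In that range, the proposition cannot be proved by fixing a null density in advance.

The proof is in Appendix C. Informally, let $\theta$ be the coefficient vector at one level, in units of the privacy noise. If $\theta$ is a Gaussian vector, interaction reveals $\|\theta\|_2$ up to an error of order one, and hence $\|\theta\|_2^2$ up to an error of order $\|\theta\|_2$. This leaves room for about $\|\theta\|_2$ spikes of unit height. The spikes are negligible beside the Gaussian background in $\ell^2$, but can dominate it in $\ell^p$. The main work is to show that no other adaptive strategy finds them.

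The passage to confidence sets is the usual one. Given an honest $C_n$, reject when $C_n$ meets $H_1(v_n)$. The type II error is at most $\gamma$. Under $f\in\Sigma(s)$, rejection implies $f\notin C_n$ or $|C_n|_p\ge v_n$. Therefore
$$\liminf_{n\to\infty}\sup_{f\in\Sigma(s)}P_f(|C_n|_p\ge v_n)\ge1-2\gamma.\tag{4.1}$$
If $s>s_p^*(r)$, then $\rho_n(r,s)/\delta_n(s)$ is a positive power of $N$. This gives part 2 of Theorem 3.1.

## 5 The construction

At each level we estimate three truncated even power sums. The first round produces bounded weights, and the second estimates the linear functional they define. This follows the two-step estimators of Berrett and Butucea (2020), Butucea and Issartel (2021) and Butucea et al. (2023). The confidence set collects the densities compatible with the estimates.

Use the levels $j\ge j_0$ with $2^j\le\sqrt N$, and treat the scaling functions as one further level. Write $k$ for the number of functions $\psi_{jl}$ at level $j$. Give each level $q+4$ disjoint groups of $m$ individuals, with $m$ as large as possible. If $m=0$ or $2^{j_0}>\sqrt N$, take $C_n=\Sigma(r)$. Otherwise put
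$$b_j=2C_\psi\sqrt k/\alpha,\qquad\sigma_j=b_j\sqrt{2/m},\qquad\theta_j(f)=\beta_j(f)/\sigma_j,$$
with $C_\psi$ as in Appendix A. Below, each $W$ is a fresh standard Laplace variable.

**First round.** Each individual in the first $q+1$ groups of level $j$ publishes $(\psi_{jl}(X)+b_jW_l)_{l\le k}$. The group averages, divided by $\sigma_j$, are denoted $Y_j^{(1)},\dots,Y_j^{(q+1)}$.

**Second round.** Let $\chi$ be truncation to $[-3,3]$. For each $\kappa\in\{2,q,q+2\}$, set $v_l=\prod_{g=1}^{\kappa-1}\chi(Y_{jl}^{(g)})$. Each individual in a new group publishes
$$\sum_lv_l\psi_{jl}(X)+3^{\kappa-1}b_jW.$$
The group average, divided by $\sigma_j$, is denoted $\widehat T_{j,\kappa}$.

Both releases are $\alpha$-LDP Laplace mechanisms, by (A.1). Let $\xi=(2m)^{-1/2}\sum_{i\le m}W_i$, and define
$$\bar\chi(x)=\mathbb E\chi(x+\xi),\qquad T_\kappa(\theta)=\sum_l\theta_l\,\bar\chi(\theta_l)^{\kappa-1},\qquad\lambda=\lambda_0\log(e+N).$$
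The set $C_n$ consists of all $h\in\Sigma(r)$ such that, for every level used and every $\kappa$,
$$\|Y_j^{(1)}-\theta_j(h)\|_\infty\le\lambda,\qquad|\widehat T_{j,\kappa}-T_\kappa(\theta_j(h))|\le\lambda\big(1+\|\theta_j(h)\|_2\big).\tag{5.1}$$

**Theorem 5.1.** *Under the standing assumptions, let $\lambda_0$ be a sufficiently large constant. Then $P_f(f\notin C_n)\le\gamma/\log(e+N)$ for all $n$ and $f\in\Sigma(r)$. For each $s\in[r,S)$ and all large $n$, whenever $C_n$ meets $\Sigma(s)$,*
$$|C_n|_p\le\ell_n\{\delta_n(s)\vee\rho_n(r,s)\}.$$

Appendix B contains the proof. Together with (3.1), the theorem gives part 1 of Theorem 3.1.

## 6 Beyond the boundary: optimal diameter and separation

The diameter in Theorem 5.1 has the optimal exponent for every $s$.

**Theorem 6.1.** *Under the standing assumptions, every confidence set that is based on a fully interactive $\alpha$-LDP protocol and is honest over $\Sigma(r)$ satisfies*
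$$\liminf_{n\to\infty}\sup_{f\in\Sigma(s)}P_f\Big(|C_n|_p\ge\frac{\delta_n(s)\vee\rho_n(r,s)}{\log^2N}\Big)\ge\frac12-\gamma.$$

The proof is in Appendix C.4. For $r<(p-1)(p-2)/(2p)$ there are thus three regimes. Up to $s_p^*(r)$, the optimal diameter is the estimation rate. From there to $r+1/2-1/p$, it keeps improving with $s$ but lags behind estimation. Only after that does it settle at the goodness-of-fit rate.

As in Bull and Nickl (2013), removing a critical region restores adaptation.

**Corollary 6.2.** *Under the standing assumptions, let $s>s_p^*(r)$. The protocol of Section 5 yields a set that is honest over $\Sigma(s)\cup H_1(2\ell_n\rho_n(r,s))$ and adapts to both $r$ and $s$. No $\alpha$-LDP protocol yields a set that is honest over $\Sigma(s)\cup H_1(\rho_n(r,s)/\log^2N)$ and adapts to $s$.*

*Proof.* Intersect $C_n$ with the first of these unions. Honesty over the union and adaptation to $r$ are inherited. For large $n$, if the intersection meets $\Sigma(s)$, then it lies inside $\Sigma(s)$ by Theorem 5.1. The constraints (5.1) do not involve $r$, so that theorem with $r$ replaced by $s$ bounds its diameter by $\ell_n\delta_n(s)$. For the second claim, the derivation of (4.1) used honesty only over $\Sigma(s)\cup H_1(v_n)$. ∎

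## 7 Discussion

For $p\ge2$ and $r>1/p$, two rounds achieve every polynomial gain that interaction can offer to honest confidence sets. The gain can be smaller than goodness-of-fit theory predicts, because the fine-scale coefficients of a smooth density act as additional noise.

We have not optimised the logarithmic factors. The cases $p<2$ and $r\le1/p$ are not covered. In the latter, positivity and the bound $U$ may restrict the spikes used in our lower bound.

## References

Acharya, J., Canonne, C., Liu, Y., Sun, Z. and Tyagi, H. (2022). Interactive inference under information constraints. *IEEE Trans. Inform. Theory* 68.

Bassily, R. and Smith, A. (2015). Local, private, efficient protocols for succinct histograms. *STOC*.

Berrett, T. and Butucea, C. (2020). Locally private non-asymptotic testing of discrete distributions is faster using interactive mechanisms. *NeurIPS*.

Bull, A. and Nickl, R. (2013). Adaptive confidence sets in $L^2$. *Probab. Theory Related Fields* 156.

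Butucea, C., Dubois, A., Kroll, M. and Saumard, A. (2020). Local differential privacy: elbow effect in optimal density estimation and adaptation over Besov ellipsoids. *Bernoulli* 26.

Butucea, C. and Issartel, Y. (2021). Locally differentially private estimation of nonlinear functionals of discrete distributions. *NeurIPS*.

Butucea, C., Rohde, A. and Steinberger, L. (2023). Interactive versus non-interactive locally differentially private estimation: two elbows for the quadratic functional. *Ann. Statist.* 51.

Cai, T. and Low, M. (2006). Adaptive confidence balls. *Ann. Statist.* 34.

Carpentier, A. (2013). Honest and adaptive confidence sets in $L_p$. *Electron. J. Stat.* 7.

Duchi, J., Jordan, M. and Wainwright, M. (2018). Minimax optimal procedures for locally private estimation. *J. Amer. Statist. Assoc.* 113.

Giné, E. and Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press.

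Hardt, M. and Rothblum, G. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.

Issartel, Y. (2026). Functional estimation under local differential privacy: general lower bounds and applications to entropy and power sums. arXiv:2611.25063.

Joseph, M., Mao, J., Neel, S. and Roth, A. (2019). The role of interactivity in local differential privacy. *FOCS*.

Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Khan, A. and Randrianarisoa, T. (2026). Adaptive confidence sets for nonparametric density estimation under local differential privacy. arXiv:2610.15982.

Lee, J. and Wadhwa, C. (2026). Optimal purity estimation with incoherent measurements. arXiv:2609.40248.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

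Liptser, R. and Shiryaev, A. (2001). *Statistics of Random Processes I*, 2nd ed. Springer.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34.

## Appendix A Wavelets and exponents

We use a boundary-corrected Daubechies basis of $L^2([0,1])$ (Giné and Nickl, 2016, Section 4.3.5). It has $2^{j_0}$ scaling functions, and $2^j$ wavelets of integral zero at each level $j\ge j_0$. At a level with $k$ functions,
$$\Big\|\sum_l|\psi_{jl}|\Big\|_\infty\le C_\psi\sqrt k,\qquad\|\psi_{jl}\|_1\le C_\psi/\sqrt k.\tag{A.1}$$
Hölder's inequality then gives
$$\Big\|\sum_l\beta_l\psi_{jl}\Big\|_p\le C_\psi k^{1/2-1/p}\|\beta\|_p,\qquad k^{1/2-1/p}\|\beta_j(g)\|_p\le C_\psi\|g\|_p.\tag{A.2}$$

Let $\mathcal P$ consist of the pairs $(0,0)$, $(1/2,1)$ and, if $w>0$, $(1-w/2,\ q(1-w)+w)$. The terms of (2.1) are, in this order,
$$\eta_{a,b}(d)=\frac{1-a+bd}{p-b},\qquad(a,b)\in\mathcal P.$$

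**Lemma A.1.** *One has $\eta(d)=1/p$ if and only if $d\ge1/2-1/p$. For $r>1/p$, the solutions $s\ge r$ of (3.1) form an interval $[r,s_p^*(r)]$, and the last assertion of Theorem 3.1 holds.*

*Proof.* The inequality $\eta_{a,b}(d)\ge1/p$ means $b(d+1/p)\ge a$. Every pair has $a\le b/2$, with equality for $(1/2,1)$. This proves the first claim.

Put $s=r+d$ and $G(d)=s\eta(d)-d$. Then $G(0)>0$, and $G(d)<0$ for large $d$. At a zero of $G$, let $A+Bd$ be any term attaining the minimum in (2.1). The corresponding branch of $G$ has derivative $\eta+Bs-1=\eta-A/\eta$, which is negative if $A>1/p^2$.

That condition can fail only for the third term with $q=2$ and $p\le\sqrt6$. But then $B=(2-w)/(3w)>p>1/s$, so that branch is positive and has no zero. Hence $G$ passes from positive to negative at every zero, and has exactly one.

Since $\eta\le1/p$, we have $s_p^*(r)\le pr/(p-1)$. Equality holds exactly when $r/(p-1)\ge1/2-1/p$. ∎

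## Appendix B Confidence set based on truncated power sums

### B.1 Coverage

The function $\bar\chi$ is odd, non-decreasing, 1-Lipschitz and bounded by 3. Since $\xi$ has variance one, $\bar\chi'(x)=P(|x+\xi|<3)\ge3/4$ for $|x|\le1$. Thus, uniformly in $m$,
$$T_\kappa(\theta)\asymp\sum_l\big(|\theta_l|^\kappa\wedge|\theta_l|\big).\tag{B.1}$$

Fix a level and put $\theta=\theta_j(f)$. Decompose $Y_j^{(g)}=\theta+e^{(g)}+\xi^{(g)}$ into its mean, sampling error and privacy noise. The variables $\xi_l^{(g)}$ are independent copies of $\xi$. By (A.1),
$$\mathbb E\|e^{(g)}\|_2^2\le C_\psi^2k/(m\sigma_j^2)=\alpha^2/8.$$

Let $v^\circ$ be the weight vector obtained by setting every $e^{(g)}$ to zero. Its coordinates are bounded and independent, so $\langle v^\circ,\theta\rangle$ has mean $T_\kappa(\theta)$ and variance $O(\|\theta\|_2^2)$. Also $\|v-v^\circ\|_2\lesssim\sum_g\|e^{(g)}\|_2$. Given the first round, $\widehat T_{j,\kappa}$ has mean $\langle v,\theta\rangle$ and variance at most $9^{\kappa-1}(1+\alpha^2/8)$. Consequently
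$$\mathbb E\big(\widehat T_{j,\kappa}-T_\kappa(\theta)\big)^2\lesssim1+\|\theta\|_2^2.$$

Finally, $\mathbb Ee^\xi=(1-1/(2m))^{-m}\le2$. There are $O(\log(e+N))$ levels and $O(\sqrt N)$ coefficients. By Markov's inequality and a union bound, $f$ violates (5.1) with probability at most
$$C\lambda^{-2}\log(e+N)+C\sqrt N\,e^{-\lambda/2}.$$
For large $\lambda_0$ this is at most $\gamma/\log(e+N)$, which is the first claim of Theorem 5.1.

### B.2 Diameter

**Lemma B.1.** *Let $\theta,\zeta\in\mathbb R^k$ both satisfy the constraints (5.1) of one level. Suppose that $\|\theta\|_p\lesssim k^{1/p}\tau$ with $0\le\tau\le1$. Then*
$$\|\zeta-\theta\|_p^p\lesssim\lambda^{p+4}\Big(k\tau^{q+2w^2}+\max_{(a,b)\in\mathcal P}k^a\tau^b\Big).$$

*Proof.* Put $\Delta=\zeta-\theta$ and $E=1+\sqrt k\,\tau$, so that $\|\theta\|_2\lesssim E$. The first constraint gives $\|\Delta\|_\infty\le2\lambda$. By (B.1) and the second constraint,
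$$\|\Delta\|_\kappa^\kappa\lesssim\lambda^\kappa\{T_\kappa(\theta)+T_\kappa(\zeta)\}\lesssim\lambda^\kappa\{T_\kappa(\theta)+\lambda(E+\|\Delta\|_2)\}.$$
For $\kappa=2$, this quadratic inequality yields $\|\Delta\|_2\lesssim\lambda^3E$. Next, (B.1) gives $T_q(\theta)\lesssim k\tau^q$ and $T_{q+2}(\theta)\lesssim\|\theta\|_p^p\lesssim k\tau^p$. By Hölder's inequality,
$$\|\Delta\|_p^p\le\|\Delta\|_q^{q(1-w)}\|\Delta\|_{q+2}^{(q+2)w}\lesssim\lambda^{p+4}(k\tau^q+E)^{1-w}(k\tau^p+E)^w.$$
We bound the product of the last two factors in three cases.

- If $E\ge k\tau^q$, it is $O(E)$.
- If $k\tau^p\le E<k\tau^q$, then $k\tau^2>1$, and it is $O\{(k\tau^q)^{1-w}(\sqrt k\tau)^w\}$.
- If $E<k\tau^p$, it is $O(k\tau^{q+2w^2})$.

Each of these is covered by the stated bound. ∎

*Proof of the diameter bound in Theorem 5.1.* Let $f\in C_n\cap\Sigma(s)$ and $h\in C_n$. Write $D_j$ for the $L^p$ norm of the level-$j$ part of $h-f$. For large $n$ we have $n/\lambda\lesssim m\le n$, so (A.2) gives, at every level used,
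$$D_j\lesssim\lambda^{1/2}k^{1-1/p}N^{-1/2}\|\theta_j(h)-\theta_j(f)\|_p.\tag{B.2}$$
Put $d=s-r$ and $\eta=\eta(d)$. Define $k_s=N^{1/(2s+2)}$ and $k_*=N^{1/(2r+2-2\eta)}$, so that $k_s\le k_*\le\sqrt N$.

For $k\le k_s$, the first constraint in (5.1) gives $D_j\lesssim\lambda^{3/2}k/\sqrt N\le\lambda^{3/2}\delta_n(s)$.

For $k>k_*$, membership in $\Sigma(r)$ gives $D_j\lesssim k^{-r}$. These levels contribute $O(\rho_n(r,s))$ in total.

For $k_s<k\le k_*$, Lemma B.1 applies with $\tau=\sqrt Nk^{-s-1}=(k_s/k)^{s+1}$. With (B.2), it gives
$$D_j^p\lesssim\lambda^{7p/2}\Big\{\delta_n(s)^p\Big(\frac k{k_s}\Big)^{p-(s+1)(q+2w^2)}+\max_{(a,b)\in\mathcal P}F_{a,b}(k)\Big\},$$
where
$$F_{a,b}(k)=\Big(\frac k{\sqrt N}\Big)^pk^{a-1}\tau^b=k^{-rp}\Big(\frac{k^{r+1-\eta_{a,b}(d)}}{\sqrt N}\Big)^{p-b}.$$
The exponent of $k/k_s$ is negative, because $p-q-2w^2\le1/2<q/p<sq$. Each $F_{a,b}$ is a multiple of a power of $k$, so its maximum is at an endpoint. The first expression gives $F_{a,b}(k_s)\le\delta_n(s)^p$, and the second gives $F_{a,b}(k_*)\le\rho_n(r,s)^p$.

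Summing over levels, $\|h-f\|_p\lesssim\lambda^{9/2}\{\delta_n(s)\vee\rho_n(r,s)\}$. Since $\lambda^{9/2}=o(\ell_n)$, the claim follows. ∎

**Remark B.2.** Given $f_0\in\Sigma(r)$, replace $\theta_j(h)$ by $\theta_j(h-f_0)$ in the construction. Subtract $\theta_j(f_0)$ from $Y_j^{(g)}$ before forming the weights, and subtract $\langle v,\theta_j(f_0)\rangle$ from $\widehat T_{j,\kappa}$. The coverage proof is unchanged. If the resulting set contains $f_0$, Lemma B.1 applies with $\tau=0$ and gives $D_j\lesssim(\lambda^{7/2}k^{1-1/p}N^{-1/2})\wedge k^{-r}$. The diameter is then at most $\ell_nN^{-r/(2r+2-2/p)}$ for large $n$. Rejecting when the set excludes $f_0$ is therefore a consistent test at twice that separation.

## Appendix C Lower bounds for smoothness testing and adaptation

We first replace the protocol by adaptive Gaussian measurements. We then bound what such measurements reveal about a departure from a Gaussian prior, and finally choose the priors.

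A *Gaussian design* for $\beta\in\mathbb R^k$ makes a bounded number of measurements $\langle v_t,\beta\rangle+\xi_t$, where the $\xi_t$ are now independent standard normal variables. Each $v_t$ is a function of the earlier answers and an independent random seed. The seed and answers form the *record*. The design has *budget* $\mathsf B$ if, surely, $\sum_tv_{t,l}^2\le\mathsf B$ for every coordinate $l$.

### C.1 From private protocols to Gaussian designs

Fix $j\ge j_0$, and put $k=2^j$ and $f_\beta=1+\sum_l\beta_l\psi_{jl}$.

**Proposition C.1.** *There are constants $C_0,\varrho_0>0$ such that the following holds for large $N$, $k\le\sqrt N$ and $\varrho\le\varrho_0$. For every fully interactive $\alpha$-LDP protocol, there is a Gaussian design with budget $C_0N\log^3N/k$, and a function of its record, whose law is within total variation distance $C(\varrho+k/\sqrt N)$ of $P_{f_\beta}$ whenever $\|\beta\|_2\le\varrho$ and $f_\beta\ge0$.*

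Reducing a message to one bit goes back to Bassily and Smith (2015), and simulation through posteriors to Joseph et al. (2019). When individuals speak repeatedly, the bias of the bit is nonlinear in $\beta$. We linearise it at an estimate that is corrected whenever it is found to be wrong, in the spirit of Hardt and Rothblum (2010).

*Proof.* **One coin per message.** Let $\pi_{i,t}=\Lambda_{i,t}/\int\Lambda_{i,t}$, which takes values in $[e^{-\alpha},e^\alpha]$. The likelihood ratio of $Z_{\le t}$ under $f$ against the uniform density is $\prod_i\langle\pi_{i,t},f\rangle$.

Condition on $Z_{<t}$. Let $\pi=\pi_{i_t,t-1}$, let $\pi^z$ be its update after the message $z$, and let $\nu$ be the law of $Z_t$ under the uniform density. Then $\int\pi^z\,\nu(dz)=\pi$, and under $f_\beta$ the message has $\nu$-density $\langle\pi^z,f_\beta\rangle/\langle\pi,f_\beta\rangle$.

Draw $z,z'$ independently from $\nu$. Put $g_t=\beta_j(\pi^z-\pi^{z'})$ and $c_t=\beta_j(\pi)$. By (A.1), their coordinates are $O(\alpha/\sqrt k)$, so their Euclidean norms are at most a constant $L\ge1$. Take $\varrho_0=1/(8L)$. For $\|x\|_2\le2\varrho_0$, define
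$$b_t(x)=\frac{\langle g_t,x\rangle}{1+\langle c_t,x\rangle}\in\Big[-\frac13,\frac13\Big],\qquad F_t(x)=\Phi^{-1}\Big(\frac{1+b_t(x)}2\Big),$$
where $\Phi$ is the standard normal distribution function.

Output $z$ if $F_t(\beta)+\xi>0$, with $\xi$ standard normal, and output $z'$ otherwise. By antisymmetry in $(z,z')$, the output has $\nu$-density
$$1+\int b_t(\beta)\,\nu(dz')=\frac{\langle\pi^z,f_\beta\rangle}{\langle\pi,f_\beta\rangle}.$$
This rule therefore reproduces the protocol exactly.

Let $\mathcal D_t$ be the pair of vectors $g_t/\|g_t\|_2$ and $c_t/L$, with $0/0=0$. Both have norm at most one. From $\nabla b_t=(g_t-b_tc_t)/(1+\langle c_t,x\rangle)$ and $|b_t|\lesssim\|g_t\|_2$, we obtain
$$|\partial_lF_t|\lesssim|g_{t,l}|+\frac{\|g_t\|_2}{\sqrt k},\qquad|e^\top\nabla^2F_t\,e|\lesssim\|g_t\|_2\sum_{\phi\in\mathcal D_t}\langle\phi,e\rangle^2.\tag{C.1}$$

**The privacy constraint.** Fix $l$ and put $V_t=\sum_i\langle\pi_{i,t},\psi_{jl}\rangle^2/\langle\pi_{i,t},f_\beta\rangle$. Then $0\le V_t\le CN/k$. Under the exact rule, with $\mathcal H_t$ the history after step $t$,
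$$\mathbb E[V_t-V_{t-1}\mid\mathcal H_{t-1}]=\frac{\operatorname{Var}_{z\sim\nu}\langle\pi^z,\psi_{jl}\rangle}{\langle\pi,f_\beta\rangle}=\frac{\mathbb E[g_{t,l}^2\mid\mathcal H_{t-1}]}{2\langle\pi,f_\beta\rangle}.$$
Hence, for every stopping time $\varsigma$,
$$\mathbb E\Big[\sum_{t>\varsigma}g_{t,l}^2\ \Big|\ \mathcal H_\varsigma\Big]\lesssim N/k.\tag{C.2}$$

**The design.** Put $\widehat\beta_0=0$, $\lambda_1=2\sqrt{\log N}$ and $u_0=\sqrt{k/N}$. At step $t$, draw $z,z'$ and proceed as follows.

1. Measure along $\nabla F_t(\widehat\beta_{t-1})$. Adding a known constant to the answer gives
$$F_t(\widehat\beta_{t-1})+\langle\nabla F_t(\widehat\beta_{t-1}),\beta-\widehat\beta_{t-1}\rangle+\xi.$$
Choose between $z$ and $z'$ by the sign of this number.
2. With probability $\omega_t=\|g_t\|_2^2/L^2$, perform a *check*. Draw $\phi$ uniformly from $\mathcal D_t$, and draw $u>0$ with $u^2$ uniform on $[u_0^2,u_0^2+1]$. Measure along $\lambda_1\phi/u$, with answer $y$. Let $\widehat\beta_t$ be the Euclidean projection of $\widehat\beta_{t-1}$ onto the slab $\{x:|\langle\lambda_1\phi/u,x\rangle-y|\le\lambda_1\}$. If there is no check, keep $\widehat\beta_t=\widehat\beta_{t-1}$.

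The design halts with an arbitrary output if a slab is empty, if $\|\widehat\beta_t\|_2>2\varrho$, or if the next measurement would exceed the budget.

For the analysis, define an *intermediate* process that ignores the budget and truncates the noise of each check to $[-\lambda_1,\lambda_1]$. Its slabs contain $\beta$. So the norm of $e_t=\beta-\widehat\beta_t$ is non-increasing, and the process never halts early. The *ideal* process is the same, except that it chooses messages using $F_t(\beta)+\xi$. Its messages have law $P_{f_\beta}$, and it satisfies (C.2). Expectations below refer to the ideal process.

**The linearisation error.** Every point $x$ of a slab satisfies $|\langle\phi,x-\beta\rangle|\le2u$. With $\zeta=|\langle\phi,e_{t-1}\rangle|\le1$, a check therefore gives
$$\|e_{t-1}\|_2^2-\|e_t\|_2^2\ge\|\widehat\beta_t-\widehat\beta_{t-1}\|_2^2\ge(\zeta-2u)_+^2.$$
If $\zeta\ge8u_0$, then $u\le\zeta/4$ with probability at least $\zeta^2/32$. In all cases, the mean of the right side over $u$ is thus at least $\{\zeta^4-(8u_0)^4\}/128$. By (C.2), $\mathbb E\sum_t\omega_t\lesssim N$. Summing over $t$ gives
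$$\mathbb E\sum_t\omega_t\sum_{\phi\in\mathcal D_t}\langle\phi,e_{t-1}\rangle^4\lesssim\varrho^2+Nu_0^4=\varrho^2+k^2/N.\tag{C.3}$$

Include in the history the candidates, the numbers whose signs are used, and all check variables with their untruncated noises. By the chain rule, the Kullback–Leibler divergence of the ideal history from the intermediate one is half the expected sum of the squared Taylor remainders of the $F_t$. By (C.1), (C.3) and Pinsker's inequality, their total variation distance is $O(\varrho+k/\sqrt N)$.

**The budget.** Let $J_t$ be the cost to coordinate $l$ of the measurement vectors at step $t$. Since $\mathbb Eu^{-2}=\log(1+N/k)$, (C.1) gives
$$J_t\lesssim\lambda_1^2N/k,\qquad\mathbb E[J_t\mid\mathcal H_{t-1},z,z']\lesssim\big(g_{t,l}^2+\|g_t\|_2^2/k\big)\log^2N.$$
Take $K=CN\log^2N/k$ with $C$ large. Then $J_t\le K$, and by (C.2) the expected remaining cost after any stopping time is at most $K$.

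When the running cost first exceeds $3Ki$, it is at most $3Ki+K$. It then gains more than $2K$ with conditional probability at most $1/2$. Induction gives $P(\sum_tJ_t>3Ki)\le2^{-i}$. Taking $i=\lceil2\log_2N\rceil$ and a union bound over $l$, the stated budget is exceeded with probability at most $1/N$.

The expected number of checks is $O(N)$, and each noise exceeds $\lambda_1$ in absolute value with probability at most $N^{-2}$. So an excessive cost or a truncated noise has probability $O(1/N)$ in the ideal process, and $O(\varrho+k/\sqrt N)$ in the intermediate one. Outside this event, the design coincides with the intermediate process run with the same randomness. ∎

### C.2 Departures from a Gaussian prior

For a law $\mu$ on $\mathbb R$, let $\mathbb P_\mu$ be the law of the record when the unknown vector is $\theta\sim\mu^{\otimes k}$. Acharya et al. (2022) bound interactive testing through posterior means and the information about single coordinates. Here that approach is combined with the contraction of the Gaussian posterior covariance.

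**Proposition C.2.** *Let $\mu_0=\mathcal N(0,\tau^2)$ with $\tau>0$. Let $\mu$ be symmetric, with $\int x^2d\mu\le1$ and $\int e^{x^2}d\mu<\infty$. Every Gaussian design with budget one satisfies*
$$\mathrm{KL}(\mathbb P_\mu\,\|\,\mathbb P_{\mu_0})\le\frac k{\tau^2}\sum_{i\ge1}\frac{\Delta_i^2}{i!},\qquad\Delta_i=\int\big(x^{i+1}-i\tau^2x^{i-1}\big)\,d\mu(x).$$

*Proof.* We enlarge the record in two ways, which can only increase the divergence. First, append measurements along the axes so that every coordinate uses exactly its unit budget. Second, run measurement $t$ over the time interval $(t-1,t]$, observing
$$dy_u=\langle v_u,\theta\rangle\,du+dB_u,\qquad0\le u\le T,$$
with $B$ a Brownian motion. Let $\mathcal F_u$ be generated by the seed and $y_{\le u}$, and put
$$M_u=\int_0^uv_tv_t^\top dt,\qquad W_u=\int_0^uv_t\,dB_t,\qquad S_u=\int_0^uv_t\,dy_t=M_u\theta+W_u.$$
The likelihood at time $u$ is $\exp(\langle S_u,\theta\rangle-\theta^\top M_u\theta/2)$. The posterior mean for the prior $\mu_0$ is $\Gamma_uS_u$, where $\Gamma_u=(\tau^{-2}I+M_u)^{-1}$. Let $\widehat\theta_u$ be the posterior mean for $\mu$. All expectations below are under $\mu$.

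By Itô's formula, the integrated likelihood $\mathcal L_u$ for $\mu$ satisfies $d\mathcal L_u=\mathcal L_u\langle v_u,\widehat\theta_u\rangle\,dy_u$, and likewise for $\mu_0$. The innovation $dy_u-\langle v_u,\widehat\theta_u\rangle\,du$ is a Brownian increment under $\mathbb P_\mu$ (Liptser and Shiryaev, 2001, Chapter 7). Taking the expectation of the log-likelihood ratio gives
$$\mathrm{KL}=\frac12\,\mathbb E\int_0^T\langle v_u,\widehat\theta_u-\Gamma_uS_u\rangle^2\,du,$$
provided the right side is finite, as we now show.

We have $\theta-\Gamma_uS_u=\Gamma_u(\tau^{-2}\theta-W_u)$ and $\mathbb E[W_T-W_u\mid\mathcal F_u]=0$. Hence
$$\widehat\theta_u-\Gamma_uS_u=\Gamma_u\,\mathbb E[D\mid\mathcal F_u],\qquad D=\mathbb E[\tau^{-2}\theta-W_T\mid\mathcal F_T].$$
On every path,
$$\int_0^T\Gamma_uv_uv_u^\top\Gamma_u\,du=\Gamma_0-\Gamma_T\preceq\tau^2I.$$
Since $\Gamma_uv_u$ is $\mathcal F_u$-measurable, Jensen's inequality yields
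$$\mathrm{KL}\le\frac12\,\mathbb E\int_0^T\langle\Gamma_uv_u,D\rangle^2\,du\le\frac{\tau^2}2\,\mathbb E\|D\|_2^2.\tag{C.4}$$

Fix $l$. Given $\theta$, the martingale $W_{\cdot,l}$ has total quadratic variation one. So $W_{T,l}$ is standard normal and independent of $\theta$. The variable
$$Y_l=\theta_l+W_{T,l}=S_{T,l}-\sum_{l'\ne l}(M_T)_{ll'}\theta_{l'}$$
is determined by $\mathcal F_T$ and the other coordinates $\theta_{-l}$. Given these, the law of $\theta_l$ is proportional to $e^{Y_lx-x^2/2}\mu(dx)$. Therefore
$$\mathbb E[\theta_l-\tau^2W_{T,l}\mid\mathcal F_T,\theta_{-l}]=H(Y_l)/G(Y_l),$$
where
$$G(y)=\int e^{yx-x^2/2}\,d\mu(x),\qquad H(y)=\int(x-\tau^2\partial_x)\,e^{yx-x^2/2}\,d\mu(x).$$

The density of $Y_l$ is $G\varphi$, with $\varphi$ the standard normal density. Jensen's inequality gives $G\ge e^{-1/2}$. The generating function of the Hermite polynomials gives $H=\sum_{i\ge1}\Delta_i\mathrm{He}_i/i!$ in $L^2(\varphi)$, the interchange being justified by $\int e^{x^2}d\mu<\infty$. By conditional Jensen and Parseval,
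$$\tau^4\,\mathbb ED_l^2\le\int\frac{H^2}G\,\varphi\le e^{1/2}\sum_{i\ge1}\frac{\Delta_i^2}{i!}.$$
Substituting this in (C.4) completes the proof. ∎

### C.3 The priors

Let $d=s-r>0$ and $\eta=\eta(d)$. Put $\tau=k^{-d-\eta}$ and $A=k^{1-p\eta}$. Then $k^a\tau^b=Ak^{(p-b)(\eta-\eta_{a,b}(d))}$, so
$$A=\max_{(a,b)\in\mathcal P}k^a\tau^b,\qquad k\tau^p=Ak^{-pd}.\tag{C.5}$$

**Lemma C.3.** *For each sufficiently small fixed $\varepsilon>0$ and all large $k$, there are priors $\Pi_0,\Pi_1$ on $\mathbb R^k$ with*
$$\mathbb E_{\Pi_0}\|\theta\|_p^p\le CAk^{-pd},\qquad\mathbb E_{\Pi_1}\|\theta\|_p^p\le CA,\qquad\Pi_1\big(\|\theta\|_p^p\ge\varepsilon^pA\big)\to1.$$
*For every Gaussian design with budget one, the two laws of the record are within total variation distance $C\varepsilon$. The constant $C$ does not depend on $\varepsilon$.*

*Proof.* If $\eta=1/p$, then $A=1$. Take the point masses at $0$ and $(\varepsilon,0,\dots,0)$. The divergence is at most $\varepsilon^2/2$.

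Otherwise $A\to\infty$, and the maximum in (C.5) is attained by the second or third pair. We choose a spike height $h$ and a number $\kappa$ of moments to match.

- If $A=\sqrt k\,\tau$, take $\kappa=0$ and $h=1$.
- If not, $A=(k\tau^q)^{1-w}(\sqrt k\,\tau)^w$ with $w>0$. Take $\kappa=q$ and $h^2=\sqrt k\,\tau/(k\tau^q)$. Then $A=\sqrt k\,\tau h^{2w-2}=k\tau^qh^{2w}$, and (C.5) gives $\tau\le h\le1$.

Set $\varpi=\varepsilon A/(kh^p)$. In both cases,
$$\varpi h^{\kappa+2}=\varepsilon\tau/\sqrt k,\qquad\varpi(h/\tau)^\kappa\le\varepsilon.\tag{C.6}$$

Let $P_i$ be the orthonormal Legendre polynomials on $[-1,1]$. Let $\nu$ be the signed measure on $[-\tau,\tau]$ with density
$$\tau^{-1}\sum_{i\le\kappa,\ i\text{ even}}P_i(h/\tau)\,P_i(x/\tau).$$
This density is $O\{\tau^{-1}(h/\tau)^\kappa\}$. Let $\sigma$ be the uniform law on $\{-h,h\}$. By orthonormality and symmetry, the moments of $\sigma-\nu$ of orders $0,\dots,\kappa+1$ vanish. Its moment of any order $i\ge\kappa+2$ is bounded in absolute value by $h^i+C(h/\tau)^\kappa\tau^i\lesssim h^{\kappa+2}$.

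By (C.6), $\varpi|\nu|\le\mu_0=\mathcal N(0,\tau^2)$ for small $\varepsilon$. Thus
$$\mu=\mu_0+\varpi(\sigma-\nu)$$
is a symmetric probability measure with $\mu\le2\mu_0+\varpi\sigma$. Take $\Pi_0=\mu_0^{\otimes k}$ and $\Pi_1=\mu^{\otimes k}$.

The two moment bounds follow from (C.5) and $k\varpi h^p=\varepsilon A$. Under $\Pi_1$, the number of coordinates equal to $\pm h$ is binomial with mean $k\varpi\ge\varepsilon A\to\infty$. So $\|\theta\|_p^p\ge\varepsilon A/2\ge\varepsilon^pA$ with probability tending to one.

Since $\tau\to0$, Proposition C.2 applies for large $k$. The quantities $\Delta_i$ are linear in $\mu$ and vanish at $\mu_0$, so $|\Delta_i|\lesssim(1+i)\varpi h^{\kappa+2}$. By (C.6),
$$\mathrm{KL}(\mathbb P_\mu\,\|\,\mathbb P_{\mu_0})\lesssim k\tau^{-2}\varpi^2h^{2\kappa+4}=\varepsilon^2.$$
Pinsker's inequality finishes the proof. ∎

### C.4 Proofs of the lower bounds

Put $\bar N=C_0N\log^3N$.

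*Proof of Proposition 4.1.* Let $k$ be the smallest power of two with $k^{2r+2-2\eta}\ge\bar N$. Since $r>1/p\ge\eta$, we have $k/\sqrt N\to0$. Also $k^{-r}\gtrsim\rho_n(r,s)\log^{-3/2}N$.

Fix a small $\varepsilon$ and set $\beta=\varepsilon k^{\eta-r-1/2}\theta$. A design with budget $\bar N/k$ for $\beta$ is then a design with budget one for $\theta$. For every $t$,
$$k^{t+1/2-1/p}\|\beta\|_p=\varepsilon k^{t-r}A^{-1/p}\|\theta\|_p.\tag{C.7}$$
By Lemma C.3 and Markov's inequality, (C.7) is at most one with probability at least $1-C\varepsilon^p$. This holds for $t=s$ under $\Pi_0$, and for $t=r$ under $\Pi_1$. On either event, (A.1) gives
$$\|\beta\|_2\le\|f_\beta-1\|_\infty\le C_\psi k^{1/p-r}\to0.$$
For large $n$, the function $f_\beta$ is then a density in $\Sigma(s)$ or $\Sigma(r)$, respectively.

With $\Pi_1$-probability tending to one, (A.2) and (C.7) also give
$$C_\psi\inf_{f\in\Sigma(s)}\|f_\beta-f\|_p\ge\varepsilon^2k^{-r}-Rk^{-s}\ge C_\psi v_n.$$
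So the priors give mass at least $1-C\varepsilon^p-o(1)$ to $\Sigma(s)$ and $H_1(v_n)$, respectively.

Apply $\Psi_n$ to the simulated messages of Proposition C.1, with $\varrho=C_\psi k^{1/p-r}$. On the events above, its rejection probability changes by $o(1)$, uniformly in $\beta$. By Lemma C.3, the two worst-case errors of $\Psi_n$ sum to at least $1-C\varepsilon-o(1)$. Let $n\to\infty$, and then $\varepsilon\to0$. ∎

*Proof of Theorem 6.1.* For $s>s_p^*(r)$, the claim follows from (4.1). Otherwise the maximum equals $\delta_n(s)$, and we use Assouad's argument.

Let $k$ be the smallest power of two with $k^{2s+2}\ge\bar N$. Set $\beta=k^{-s-1/2}\theta$, with $\theta$ uniform on $\{-\varepsilon,\varepsilon\}^k$. For large $n$, every such $f_\beta$ lies in $\Sigma(s)$. Proposition C.1 simulates the protocol, with error $o(1)$, by a design with budget one for $\theta$.

Changing one sign alters the law of the record by at most $2\varepsilon^2$ in divergence, hence by at most $\varepsilon$ in total variation. Any estimator based on the messages therefore gets an expected fraction at least $(1-\varepsilon)/2-o(1)$ of the signs wrong. It makes at least $\varepsilon k$ errors with probability at least $1/2-2\varepsilon-o(1)$.

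Apply this to the first vertex, in a fixed order, whose density belongs to $C_n$, taking an arbitrary vertex if there is none. With probability at least $1/2-2\varepsilon-\gamma-o(1)$, the set $C_n$ contains two densities whose signs differ in at least $\varepsilon k$ places. By (A.2), their distance is at least a constant times $\varepsilon^{1+1/p}k^{-s}$. This exceeds $\delta_n(s)/\log^2N$ for large $n$. Letting $\varepsilon\to0$ completes the proof. ∎
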